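\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathbb L_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dlaw}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\asym}{\stackrel{\mathrm{asym}}{\sim}}

\begin{document}

\title{The Wilks phenomenon for conditional copulas\\ under convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood ratio tests for covariate effects in a conditional copula compare a parametric fit of the calibration function with a nonparametric one. Their null distributions have been derived one smoother at a time, by linearizing the smoother. We prove a single Wilks theorem for fits defined by convex penalties or constraints, including total variation, lasso and shape-restricted fits. Under a bound on the roughness of the fits, the statistic is asymptotically a rescaled chi-square as soon as the variance of its Gaussian counterpart diverges. The scale and the degrees of freedom depend on neither the copula family nor the null parameters. The proof rests on a second-order Poincar\'e inequality that has no gradient term: a function of a standard Gaussian vector with $1$-Lipschitz gradient and variance $\sigma^2$ is within $6/\sigma$ of a normal law in total variation. With total variation penalties the test attains the minimax rate against spatially inhomogeneous alternatives, up to a logarithm at the lowest order of smoothness. The quadratic forms behind kernel tests miss this rate by a power of the sample size.
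\end{abstract}

\section{Introduction}

A conditional copula describes how the dependence between two responses changes with a covariate $X$, once the effect of $X$ on each margin has been removed \citep{Patton}. Let $U=(U_1,U_2)$ denote the responses transformed by their conditional distribution functions. The model of \citet{ACY11} is
\begin{equation}\label{eq:model}
U\mid X=x\ \sim\ C\{\,\cdot\,;\eta(x)\},
\end{equation}
where $C(\,\cdot\,;t)$ is a one-parameter copula family and $\eta$ is the calibration function. A basic question is whether $\eta$ has a given parametric form, and in particular whether it is constant.

\citet{ACY13} addressed this question with a generalized likelihood ratio test (GLRT) based on a local polynomial estimator. They showed that the statistic is asymptotically a rescaled chi-square whose constants are free of nuisance parameters. This property was named the \emph{Wilks phenomenon} by \citet{FZZ}. Other tests have since been proposed by \citet{GOPV}, \citet{DF} and \citet{LC}.

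The GLRT principle allows any sensible nonparametric estimator under the alternative. However, as \citet{ACY13} note in their conclusion, a new estimator calls for a new derivation of the null distribution. Such derivations exist for smoothing splines \citep{Zhang,SC}. Like those for local polynomials, they reduce the statistic to a quadratic form, to which a central limit theorem such as that of \citet{deJong} applies. This route is closed for estimators that remain nonlinear in the limit. Examples are total variation estimators \citep{MvdG,DK,Tib}, the lasso and shape-restricted fits, which are natural choices when the dependence changes abruptly, locally or monotonically.

For such estimators the closest results concern Gaussian data. \citet{GNP} proved a central limit theorem for projections on convex cones. \citet{HSS} treated likelihood ratios under general convex constraints in the Gaussian sequence model. They use the second-order Poincar\'e inequality of \citet{Chatterjee}, and therefore need the variance of the statistic to dominate the square root of the risk of the estimator. \citet{Schertzer} obtained a central limit theorem for the Brownian taut string from its renewal structure.

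Our main result is a Wilks theorem in model \eqref{eq:model} for a general convex penalty and a general parametric null hypothesis. The estimator is never linearized. We approximate the whole likelihood surface by a Gaussian one, and then show that the maximum of the latter is nearly normal whenever its variance is large. The second step removes the side condition just mentioned, also in the Gaussian model. The resulting freedom in the choice of estimator improves rates of testing. Against calibration functions of bounded variation, the total variation test detects departures of order $n^{-3/8}$ up to a logarithm. This exponent is optimal, whereas kernel quadratic forms cannot do better than $n^{-1/3}$.

The test and its null distribution are presented in Section~\ref{s:test}, and its power in Section~\ref{s:power}. Section~\ref{s:conc} concludes. The regularity conditions and all proofs are in the Appendix.

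\section{Penalized likelihood ratio test for copula functions}\label{s:test}

Let $(U_i,X_i)$, $i=1,\dots,n$, be a random sample from \eqref{eq:model}, where $U_i$ now denotes the $i$th transformed pair, relabelled so that $0\le X_1<\dots<X_n\le1$. We test
\[
\mathrm H_0:\ \eta\in\{\eta_\vartheta:\vartheta\in\Theta\}\qquad\text{versus}\qquad \mathrm H_1:\ \eta\notin\{\eta_\vartheta:\vartheta\in\Theta\},
\]
where $\Theta\subset\RR^p$. Write $\ell(t,u)$ for the log-density of $C(\,\cdot\,;t)$, with $t$ in a compact interval $T$, and $\ell_j=\partial^j\ell/\partial t^j$.

We use the variance-stabilizing link $t=\int^\theta I^{1/2}$, where $I$ is the Fisher information for the original copula parameter $\theta$. The information for $t$ then equals one. This does not restrict the hypotheses, because functions that are linear under another link form a smooth parametric family on this scale.

A function of $x$ is identified with the vector of its values at $X_1,\dots,X_n$. For $g\in\RR^n$ we write $|g|$ for the Euclidean norm, $\|g\|_\infty=\max_i|g_i|$ and $\|g\|_V=\|g\|_\infty+\sum_{i<n}|g_{i+1}-g_i|$. The norm of $L^2[0,1]$ is $\|\cdot\|_2$.

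\subsection{Proposed test for the conditional copula model}

Let $\LL(\eta)=\sum_i\ell\{\eta(X_i),U_i\}$, and let $\tilde\eta=\eta_{\tilde\vartheta}$ be the null fit. A \emph{penalty} is a lower semicontinuous convex function $J=J_n:\RR^n\to[0,\infty]$ with $J(0)=0$. It may depend on the covariates, and the value $\infty$ encodes constraints. The statistic is
\begin{equation}\label{eq:Lambda}
\Lambda_n=\max_{g:\ \tilde\eta+g\in T^n}\big\{\LL(\tilde\eta+g)-\LL(\tilde\eta)-J(g)\big\}.
\end{equation}
Fitting the departure from $\tilde\eta$ is a familiar device \citep[see][]{FJ}. If $J$ takes only the values $0$ and $\infty$, then $\Lambda_n$ is the GLRT statistic of the constrained estimator. If $J$ is a quadratic roughness penalty, it is a penalized likelihood ratio of the kind studied by \citet{SC}.

The test is calibrated by the Gaussian counterpart of \eqref{eq:Lambda}. For $\xi\sim N(0,I_n)$ define
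\begin{equation}\label{eq:F}
F(y)=\max_{g\in\RR^n}\Big\{\ip yg-\tfrac12|g|^2-J(g)\Big\},\qquad \mu_n=\E F(\xi),\qquad \sigma_n^2=\Var F(\xi),
\end{equation}
with the covariates held fixed. The constants $\mu_n$ and $\sigma_n$ involve only $J$, and can be computed by running penalized least squares on simulated noise. We reject $\mathrm H_0$ when $\Lambda_n>\mu_n+z_\alpha\sigma_n$, where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$.

\subsection{Asymptotic distribution of the proposed statistic}

The penalty must prevent the fit from following individual observations. To quantify this, put
\[
R_n=1+\E F(2\xi),\quad \mathcal G_n=\{g:|g|^2+J(g)\le R_n\},\quad b_n=\sup_{g\in\mathcal G_n}\|g\|_\infty,\quad V_n=\sup_{g\in\mathcal G_n}\|g\|_V .
\]
These quantities also involve only $J$.

\begin{thm}\label{t:wilks}
Assume conditions {\rm(C1)--(C5)} in the Appendix, that $\sigma_n\to\infty$ in probability, and that
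\begin{equation}\label{eq:rough}
b_nR_n+V_n\log n=o_p(\sigma_n).
\end{equation}
Under $\mathrm H_0$ one can construct a standard Gaussian vector $\xi$, independent of the covariates and the same for all penalties, such that $\Lambda_n=F(\xi)+o_p(\sigma_n)$. Moreover,
\[
\sigma_n^{-1}(\Lambda_n-\mu_n)\dlaw N(0,1).
\]
Equivalently, with $r_n=2\mu_n/\sigma_n^2$ and $a_n=r_n\mu_n$,
\[
r_n\Lambda_n\asym\chi^2_{a_n},
\]
in the sense that $a_n\to\infty$ in probability and $(2a_n)^{-1/2}(r_n\Lambda_n-a_n)\dlaw N(0,1)$.
\end{thm}

The condition $\sigma_n\to\infty$ cannot be dropped, since $2F(\xi)$ has a fixed chi-square law when $g$ is confined to a subspace of fixed dimension. The next theorem shows that no other condition is needed for the normality of $F(\xi)$. It applies to \eqref{eq:F} for every penalty.

\begin{thm}\label{t:gauss}
Let $F:\RR^n\to\RR$ be any differentiable function with $|\nabla F(x)-\nabla F(y)|\le|x-y|$ for all $x,y$. Let $\xi\sim N(0,I_n)$ and $\sigma^2=\Var F(\xi)>0$. Then
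\[
d_{\rm TV}\Big(\frac{F(\xi)-\E F(\xi)}{\sigma},\ N(0,1)\Big)\le\frac6\sigma .
\]
\end{thm}

The order $1/\sigma$ is attained by $F(x)=|x|^2/2$. For the same functions, the method of \citet{Chatterjee} gives a bound of order $(\E|\nabla F|^2)^{1/2}/\sigma^2$. This exceeds $1/\sigma$ by the factor $(\E|\nabla F|^2)^{1/2}/\sigma\ge1$. The factor is bounded for cone constraints, but not in general. For the lasso penalty $J(g)=t\sum_i|g_i|$, for instance, it is of order $t$ as $t\to\infty$. We are not aware of an earlier bound without this factor.

Condition \eqref{eq:rough} can be checked for large classes of penalties at once. For an integer $s\ge1$, let $\TV_s(\phi)$ be the total variation of $\phi^{(s-1)}$ on $[0,1]$. For a vector $g$, let $\TV_s(g)$ be the infimum of $\TV_s(\phi)$ over all $\phi$ with $\phi(X_i)=g_i$. To a tuning parameter $\lambda$ we attach the effective dimension
\begin{equation}\label{eq:k}
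k=(n/\lambda^2)^{1/(2s-1)}.
\end{equation}

\begin{cor}\label{c:classes}
Assume {\rm(C1)--(C5)} and fix $s\ge1$. The conclusions of Theorem~\ref{t:wilks} hold in each of the following cases.
\begin{enumerate}
\item[(a)] $\sigma_n\to\infty$ in probability, and $J=\infty$ outside the piecewise polynomials of degree less than $s$ on $k=O(n^{1/4})$ equal intervals.
\item[(b)] $\sigma_n\to\infty$ in probability, and $J\ge\lambda\TV_s-k$, where $k$ is given by \eqref{eq:k} and $1\le k=O(n^{1/5})$.
\item[(c)] $J=\lambda\TV_s$ and $k\to\infty$, with $k=o(n^{1/2}/\log n)$ if $s=1$ and $k=o(n^{3/10})$ if $s\ge2$. In this case $\sigma_n^2$ is of exact order $k$ in probability.
\end{enumerate}
\end{cor}

Case (a) includes lasso and group lasso penalties on a spline basis, and monotone or convex splines when the null is constant. Case (b) includes the smoothing spline penalty $(\lambda^2/4k)\int(\phi^{(s)})^2$ and the constraint $\TV_s\le k/\lambda$. Case (c) covers the locally adaptive regression splines of \citet{MvdG}. For $s=1$ this is the taut string, and $\mu_n,\sigma_n$ then depend only on $n$ and $\lambda$.

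Since $\xi$ is the same for all penalties, the maximum of a fixed number of standardized statistics can be calibrated by the same Gaussian simulation. The penalty may thus be selected from a fixed list using the data.

\begin{rem}
If $J$ is even, Theorem~\ref{t:wilks} and Corollary~\ref{c:classes} remain valid, with the same $\mu_n$ and $\sigma_n$, when the conditional margins are estimated parametrically as in condition {\rm(C6)}.
\end{rem}

\section{Power of the Test}\label{s:power}

For a seminorm penalty, the power is governed by a comparison between the squared size of the departure and its penalty. Below, $\Phi$ is the standard normal distribution function.

\begin{thm}\label{t:power}
Let $J$ be a seminorm satisfying the assumptions of Theorem~\ref{t:wilks} or of Corollary~\ref{c:classes}. There are constants $c,C>0$, not depending on $J$, such that, uniformly over measurable $\eta$ with values in the interval $T_0$ of {\rm(C4)},
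\[
P_\eta(\Lambda_n>\mu_n+z_\alpha\sigma_n)\ge\E\,\Phi(\Delta_n/\sigma_n-z_\alpha)-o(1),
\]
where $\Delta_n=\inf_\vartheta\{c|\eta-\eta_\vartheta|^2-J(\eta-\eta_\vartheta)\}-C\log n$.
\end{thm}

We apply this bound to alternatives whose smoothness may vary with $x$. Fix $L>\sup_\vartheta\TV_s(\eta_\vartheta)$ and define
\[
\mathcal F_s(\rho)=\Big\{\eta:[0,1]\to T_0\ :\ \TV_s(\eta)\le L,\ \inf_\vartheta\|\eta-\eta_\vartheta\|_2\ge\rho\Big\},\qquad \rho_n=n^{-(4s-1)/(8s)} .
\]
For comparison, fix $\vartheta_0\in\Theta$ and consider the kernel quadratic forms
\begin{equation}\label{eq:W}
W_n=\frac1{n\sqrt h}\sum_{i\ne j}K_n(X_i,X_j)\,\ell_1\{\eta_{\vartheta_0}(X_i),U_i\}\,\ell_1\{\eta_{\vartheta_0}(X_j),U_j\},
\end{equation}
where $h=h_n\le1$ is nonrandom and $|K_n(x,y)|\le C\,\mathbf 1\{|x-y|\le Ch\}$. For a compactly supported kernel, the leading term of the standardized statistic of \citet{ACY13} has this form.

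\begin{thm}\label{t:minimax}
Assume {\rm(C1)--(C4)} and let $\beta>0$.
\begin{enumerate}
\item[(a)] For $s\ge2$, take $J=n^{1/(4s)}\TV_s$. The test has asymptotic level $\alpha$, and for a large constant $C_1$ its power is at least $1-\beta-o(1)$ uniformly on $\mathcal F_s(C_1\rho_n)$. For $s=1$, the same holds with $J=n^{1/4}(\log n)\TV_1$ on $\mathcal F_1(C_1\rho_n\sqrt{\log n})$.
\item[(b)] For a small constant $c_1>0$, every test of asymptotic level $\alpha$ has power at most $\alpha+\beta+o(1)$ at some point of $\mathcal F_s(c_1\rho_n)$.
\item[(c)] If $0<\rho_n'=o(n^{-(2s-1)/(4s-1)})$, there are $\eta_n\in\mathcal F_s(\rho_n')$ and a coupling of the samples under $\eta_n$ and $\eta_{\vartheta_0}$ such that, for every statistic \eqref{eq:W}, the two values of $W_n$ differ by $o_p(1)$.
\end{enumerate}
\end{thm}

The exponent of $\rho_n$ is the one found by \citet{LS} for inhomogeneous signals in Gaussian white noise, where they attained it with a specially constructed test. Part (a) shows that a likelihood ratio attains it in the copula model. Since $(2s-1)/(4s-1)<(4s-1)/(8s)$, part (c) shows that no sequence of bandwidths brings a kernel quadratic form to this rate.

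\section{Conclusion}\label{s:conc}

The Wilks phenomenon does not require the estimator to be asymptotically linear. Convexity of the penalty, a bound on roughness and a diverging Gaussian variance are enough, together with the symmetry condition (C5) when null parameters are estimated. One simulation scheme then calibrates all of these tests, whatever the copula family. The proofs use no property of copulas beyond (C2) and (C3), so they apply equally to one-parameter models such as logistic and Poisson regression.

Several questions remain. We have treated a scalar covariate and margins that are known or parametric. We do not know whether the logarithm can be removed when $s=1$. For a penalty that is not a pure constraint, our results concern the penalized ratio \eqref{eq:Lambda}, and not the ratio obtained by dropping $J$ after fitting. Finite sample accuracy has not been studied here.

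\appendix
\numberwithin{equation}{section}
\section{Regularity Conditions and Technical Proofs}

Write $\E_t$ for expectation under $C(\,\cdot\,;t)$. Condition (C6) is used only for the Remark.

\begin{enumerate}
\item[(C1)] $X$ has a density on $[0,1]$ that is bounded above and bounded away from zero.
\item[(C2)] The copula densities are positive and $\ell(\cdot,u)\in C^3(T)$. The function $M(u)=\max_{1\le j\le3}\sup_{t\in T}|\ell_j(t,u)|$ satisfies $\sup_{t\in T}\E_t\,e^{a_0M(U)}<\infty$ for some $a_0>0$.
\item[(C3)] Distinct values of $t$ give distinct copulas, and $\E_t\,\ell_1(t,U)^2=1$ for all $t\in T$.
\item[(C4)] $\Theta$ is compact and convex. The map $(\vartheta,x)\mapsto\eta_\vartheta(x)$ is infinitely differentiable, with values in the interior of a compact interval $T_0\subset\operatorname{int}T$, and $\|\eta_\vartheta-\eta_{\vartheta'}\|_2\ge c|\vartheta-\vartheta'|$ for some $c>0$. The estimator $\tilde\vartheta$ lies in $\Theta$, and $\tilde\vartheta-\vartheta=O_p(n^{-1/2})$ when $\eta=\eta_\vartheta$.
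\item[(C5)] Either $J(-g)=J(g)$ for all $g$, or $J(g+e)=J(g)$ for all $g$, all $\vartheta$ and all $e$ in $\mathcal T_\vartheta$, the span of the $p$ vectors $\partial\eta_\vartheta/\partial\vartheta_j$.
\item[(C6)] In \eqref{eq:Lambda}, $U_i=U_i(\gamma_0)$ is replaced by $U_i(\hat\gamma)$, where $\gamma$ is a finite-dimensional parameter of the margins and $\hat\gamma-\gamma_0=O_p(n^{-1/2})$. The first and second derivatives of $(t,\gamma)\mapsto\ell_1\{t,U_i(\gamma)\}$ are bounded, for $t\in T$ and $\gamma$ near $\gamma_0$, by a square-integrable function $M_i'$ of the $i$th observation.
\end{enumerate}

Concavity of $\ell$ is not assumed. Condition (C2) holds on compact parameter intervals for the Frank, Gaussian and positive Clayton families. In each of these, the parameter derivatives of the log-density are bounded by a multiple of $1+\sum_{j=1}^2|\log\{u_j(1-u_j)\}|$, which has an exponential moment under every copula.

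Below, $c$ and $C$ are positive constants that may change from line to line. Since the likelihood ratio of $t+a$ to $t$ is at most $e^{|a|M}$, condition (C2) justifies the Bartlett identities. Let $\mathcal K(t,a)=\E_t\{\ell(t,U)-\ell(t+a,U)\}$, and let $\mathcal H(t,a)=\E_t(e^{\{\ell(t+a,U)-\ell(t,U)\}/2}-1)^2$ be the squared Hellinger distance. Taylor expansion gives $\mathcal H(t,a)=a^2/4+O(|a|^3)$. Together with (C3) and compactness, it yields a constant $c_0\in(0,1/2]$ such that, uniformly for $t,t+a\in T$,
\begin{equation}\label{eq:KL}
\partial_a\mathcal K(t,a)=a+O(a^2),\qquad \mathcal K(t,a)\ge\mathcal H(t,a)\ge2c_0a^2 .
\end{equation}

We use standard properties of proximal maps \citep{Moreau}. The maximizer $\hat g(y)$ in \eqref{eq:F} is unique, $F$ is convex, $\nabla F=\hat g$ is $1$-Lipschitz, and $y-\hat g(y)$ is a subgradient of $J$ at $\hat g(y)$. Clearly $F(0)=0$ and $\hat g(0)=0$. Comparing the strongly concave objective at $\hat g(y)$ and at $0$ gives $F(y)\ge|\hat g(y)|^2/2$. The Gaussian Poincar\'e inequality and convexity then imply
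\begin{equation}\label{eq:chain}
\sigma_n^2\le\E|\hat g(\xi)|^2\le2\mu_n\le\E F(2\xi)\le R_n .
\end{equation}

Put $\mathcal E(g)=\sum_i|g_i|^3+\|g\|_V\log n$. The following three lemmas are proved at the end of the Appendix. The first combines variance stabilization with strong approximation, as is done in work on asymptotic equivalence \citep{GN}.

\begin{lem}\label{l:expand}
Assume {\rm(C2)} and {\rm(C3)}, and let the true function $\eta$ take values in $T$. There is $\xi\sim N(0,I_n)$, independent of the covariates, such that the following hold with probability tending to one, uniformly in $\eta$. For all $g$ with $\eta+g\in T^n$,
\begin{align}
\big|\LL(\eta+g)-\LL(\eta)-\ip\xi g+\tfrac12|g|^2\big|&\le C\,\mathcal E(g),\label{eq:local}\\
\LL(\eta+g)-\LL(\eta)&\le\ip\xi g-c_0|g|^2+C\|g\|_V\log n.\label{eq:global}
\end{align}
\end{lem}

\begin{lem}\label{l:size}
Assume {\rm(C1)} and $1\le k\le n^{1/2}$. In {\rm(ii)} and {\rm(iii)}, $k$ is given by \eqref{eq:k}.
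\begin{enumerate}
\item[(i)] If $J=\infty$ outside the piecewise polynomials of degree less than $s$ on $k$ equal intervals, then $R_n=O(k)$, $b_n=O_p(kn^{-1/2})$ and $V_n=O_p(k^{3/2}n^{-1/2})$.
\item[(ii)] If $J\ge\lambda\TV_s-k$, then $R_n=O_p(k)$ and $b_n\le V_n=O_p(k^{3/2}n^{-1/2})$. If also $s\ge2$, then $b_n=O_p(k^{7/6}n^{-1/2})$.
\item[(iii)] If $J=\lambda\TV_s$ and $k\to\infty$, then $\sigma_n^2\ge ck$ with probability tending to one.
\end{enumerate}
\end{lem}

\begin{lem}\label{l:sup}
Assume {\rm(C1)--(C4)}, $J=\lambda\TV_1$ and $n^{1/4}\le\lambda\le n^{1/2}$. Under $\mathrm H_0$, every maximizer in \eqref{eq:Lambda} has $\|g\|_\infty=O_p(\lambda^{-1}\log n)$. So does $\hat g(\xi-d)$, for any random vector $d$ with $|d|=O_p(1)$.
\end{lem}

\medskip\noindent{\bf Proof of Theorem \ref{t:gauss}.}
The framework is that of \citet{Chatterjee} and \citet{NP}. The gain comes from the decomposition \eqref{eq:key} below.

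Assume $\E F(\xi)=0$, and let $P_tf(x)=\E f(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi)$ be the Ornstein--Uhlenbeck semigroup. The function $P_\varepsilon F$ satisfies the hypothesis and tends to $F$ in Gaussian $L^2$ as $\varepsilon\to0$. Total variation distance is lower semicontinuous under weak convergence. We may therefore assume that $F$ is smooth, with bounded derivatives of every order at least two. Its Hessian $H$ has $\|H\|_{\rm op}\le1$.

For a smooth vector field $w$ which, with its derivatives, has polynomial growth, put $\mathcal D(w)=\ip xw-\operatorname{div}w$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\{f\,\mathcal D(w)\}=\E\ip{\nabla f}w,\qquad \E\,\mathcal D(w)^2=\E|w|^2+\E\operatorname{tr}\{(\nabla w)^2\}.
\end{equation}
Let $u=\int_0^\infty P_tF\,dt$, $v=\nabla u$ and $A=\nabla^2u=\int_0^\infty e^{-2t}P_tH\,dt$. Then $F=\mathcal D(v)$ and $\|A\|_{\rm op}\le1/2$. Write $\|\cdot\|_{\rm F}$ for the Frobenius norm and put $S=|v|^2+\|A\|_{\rm F}^2$. By \eqref{eq:ibp}, $\E S=\sigma^2$.

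We first bound the derivative of $A$ in a fixed direction $e$. By symmetry of third derivatives,
\[
(\partial_eA)_{ij}(x)=\partial_j(Ae)_i(x)=\int_0^\infty\frac{e^{-3t}}{\sqrt{1-e^{-2t}}}\ \E\Big\{\xi_j\,(He)_i\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big)\Big\}\,dt .
\]
The $\xi_j$ are orthonormal, so by Bessel's inequality the matrix of expectations has squared Frobenius norm at most $\sup|He|^2\le|e|^2$. A similar estimate is used by \citet{Meckes}. The weight integrates to $\int_0^1y^2(1-y^2)^{-1/2}dy=\pi/4$, whence
\begin{equation}\label{eq:third}
\|\partial_eA(x)\|_{\rm F}\le\tfrac\pi4|e|\qquad\text{for all }x,e .
\end{equation}

Let $\Gamma=\ip{\nabla F}v$. Differentiating $F=\ip xv-\Delta u$ gives $\nabla F=v+Ax-\nabla\Delta u$. Also $\operatorname{div}(Av)=\ip{\nabla\Delta u}v+\|A\|_{\rm F}^2$. Hence
\begin{equation}\label{eq:key}
\Gamma=S+\mathcal D(Av).
\end{equation}
For a unit vector $e$, \eqref{eq:third} gives $|\partial_eS|\le|v|+\frac\pi2\|A\|_{\rm F}$. Thus $|\nabla S|^2\le(1+\pi^2/4)S$, and the Poincar\'e inequality yields $\Var S\le(1+\pi^2/4)\sigma^2$. Next, the Jacobian of $Av$ at $x$ is $A^2+\partial_eA$ with $e=v(x)$. By \eqref{eq:ibp} and \eqref{eq:third},
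\[
\E\,\mathcal D(Av)^2\le\tfrac14\E|v|^2+\E\big(\tfrac12\|A\|_{\rm F}+\tfrac\pi4|v|\big)^2\le\big(\tfrac12+\tfrac{\pi^2}{16}\big)\sigma^2 .
\]
It follows from \eqref{eq:key} that $\E|\Gamma-\sigma^2|\le(1.87+1.06)\sigma\le3\sigma$.

Let $W=F(\xi)/\sigma$. By Stein's lemma \citep[Section 3.3]{NP}, $d_{\rm TV}\{W,N(0,1)\}$ is at most the supremum of $|\E\{f'(W)-Wf(W)\}|$ over $C^1$ functions with $|f'|\le2$. By \eqref{eq:ibp}, $\E\{Wf(W)\}=\sigma^{-2}\E\{f'(W)\Gamma\}$. The supremum is therefore at most $2\sigma^{-2}\E|\Gamma-\sigma^2|\le6/\sigma$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t:wilks}.}
Let $\eta=\eta_\vartheta$, take $\xi$ from Lemma~\ref{l:expand}, and put $d=\tilde\eta-\eta$. By (C4), $|d|=O_p(1)$ and $\|d\|_V=O_p(n^{-1/2})$, so $\mathcal E(d)=o_p(1)$. Let $\check g$ be a maximizer in \eqref{eq:Lambda}, and let $g^*=\hat g(\xi-d)$.

\emph{Step 1: size of the maximizers.} Put $\mathcal N(g)=|g|^2+J(g)$. By convexity, $g/\{1+\mathcal N(g)/R_n\}\in\mathcal G_n$ whenever $\mathcal N(g)<\infty$. Hence
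\begin{equation}\label{eq:scale}
\|g\|_\infty\le b_n\{1+\mathcal N(g)/R_n\},\qquad\|g\|_V\le V_n\{1+\mathcal N(g)/R_n\}.
\end{equation}
Inserting $c_0g$ in the definition of $F(2\xi)$ and using $J(c_0g)\le c_0J(g)$, we get
\begin{equation}\label{eq:width}
\ip\xi g\le\frac{F(2\xi)}{2c_0}+\frac{c_0}4|g|^2+\frac12J(g).
\end{equation}
Both maxima are nonnegative. Apply \eqref{eq:global} at $d+\check g$ and \eqref{eq:local} at $d$, and use $|d+g|^2\ge|g|^2/2-|d|^2$. For $g=\check g$ this gives
\[
0\le\ip\xi g-\tfrac{c_0}2|g|^2-J(g)+C\|g\|_V\log n+O_p(1).
\]
The same inequality holds for $g=g^*$, since $-\ip dg\le|d|^2+|g|^2/4$. Now $F(2\xi)=O_p(R_n)$ by Markov's inequality, and $V_n\log n=o_p(R_n)$ by \eqref{eq:rough} and \eqref{eq:chain}. Substituting \eqref{eq:scale} and \eqref{eq:width}, we find $\mathcal N(g)=O_p(R_n)$ for both maximizers. Note that $b_n=o_p(\sigma_n/R_n)=o_p(1)$. Thus, for $g\in\{\check g,g^*\}$,
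\begin{equation}\label{eq:small}
\|g\|_\infty=o_p(1),\qquad \mathcal E(g)\le\|g\|_\infty|g|^2+\|g\|_V\log n=o_p(\sigma_n).
\end{equation}

\emph{Step 2: comparison of the maxima.} By \eqref{eq:small}, $g^*$ is feasible in \eqref{eq:Lambda} with probability tending to one. By \eqref{eq:local} at $d+g$ and at $d$,
\[
\big|\LL(\tilde\eta+g)-\LL(\tilde\eta)-\ip{\xi-d}g+\tfrac12|g|^2\big|\le C\{\mathcal E(g)+\mathcal E(d)\}
\]
for all feasible $g$. Using this at $\check g$ and at $g^*$ gives $\Lambda_n=F(\xi-d)+o_p(\sigma_n)$.

\emph{Step 3: effect of the null fit.} Since $\nabla F$ is $1$-Lipschitz,
\[
|F(\xi-d)-F(\xi)+\ip{\hat g(\xi)}d|\le|d|^2/2 .
\]
By Taylor expansion in $\vartheta$, $d=d^{(1)}+d^{(2)}$ with $d^{(1)}\in\mathcal T_\vartheta$, $|d^{(1)}|=O_p(1)$ and $|d^{(2)}|=O_p(n^{-1/2})$. As $|\hat g(\xi)|\le|\xi|$, we have $\ip{\hat g(\xi)}{d^{(2)}}=O_p(1)$.

Let $e$ belong to an orthonormal basis of $\mathcal T_\vartheta$. Given the covariates, $\ip{\hat g(\xi)}e$ is a $1$-Lipschitz function of $\xi$, so its variance is at most one. Its mean is zero by (C5): in the first case $\hat g$ is odd, and in the second $\ip{\hat g(\xi)}e=\ip\xi e$. Hence $\ip{\hat g(\xi)}{d^{(1)}}=O_p(1)$, and $\Lambda_n=F(\xi)+o_p(\sigma_n)$.

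Theorem~\ref{t:gauss}, applied conditionally on the covariates, now gives the normal limit. Finally, $(2a_n)^{-1/2}(r_n\Lambda_n-a_n)=(\Lambda_n-\mu_n)/\sigma_n$, and $a_n\ge\sigma_n^2/2$ by \eqref{eq:chain}. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{c:classes}.}
By Lemma~\ref{l:size}, the left side of \eqref{eq:rough} is $O_p(1)$ in cases (a) and (b). In case (c), Lemma~\ref{l:size} and \eqref{eq:chain} show that $\sigma_n^2$ has exact order $k$, and $V_n\log n/\sigma_n=O_p(kn^{-1/2}\log n)=o_p(1)$. For $s\ge2$ we also have $b_nR_n/\sigma_n=O_p(k^{5/3}n^{-1/2})=o_p(1)$.

For $s=1$, note that $b_n$ entered the preceding proof only through \eqref{eq:small}. Lemma~\ref{l:sup} gives $\|g\|_\infty=O_p\{(k/n)^{1/2}\log n\}$ for both maximizers. Since $|g|^2=O_p(k)$ by Step 1, \eqref{eq:small} again holds. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t:power}.}
Take $\xi$ from Lemma~\ref{l:expand} at the true $\eta$, and let $g^*=\hat g(\xi)$. It satisfies \eqref{eq:small}, by the preceding proofs with $d=0$. This is uniform in $\eta$, because the joint law of $\xi$ and the covariates does not depend on $\eta$. Insert $g=\eta-\tilde\eta+g^*$ in \eqref{eq:Lambda}. Subadditivity of $J$ and \eqref{eq:local} give
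\[
\Lambda_n\ge F(\xi)-o_p(\sigma_n)+\LL(\eta)-\LL(\tilde\eta)-J(\eta-\tilde\eta).
\]
Given the covariates, \eqref{eq:KL} implies $\E\,e^{\{\LL(\eta_\vartheta)-\LL(\eta)\}/2}\le e^{-c_0|\eta-\eta_\vartheta|^2}$. Apply Markov's inequality on a $1/n$-net of $\Theta$ with $O(n^p)$ points. Moving to the nearest net point changes $\LL$ by at most $Cn^{-1}\sum_iM(U_i)=O_p(1)$, and the squared distance by $O(1)$. So with probability tending to one,
\[
\LL(\eta)-\LL(\eta_\vartheta)\ge2c_0|\eta-\eta_\vartheta|^2-C\log n\qquad\text{for all }\vartheta .
\]
Hence $\Lambda_n\ge F(\xi)+\Delta_n-o_p(\sigma_n)$, and Theorem~\ref{t:gauss} completes the proof. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t:minimax}.}
(a) The stated penalties have $k=n^{1/(2s)}$ for $s\ge2$ and $k=n^{1/2}/\log^2n$ for $s=1$. Corollary~\ref{c:classes}(c) gives the level, and $\sigma_n=O_p(\sqrt k)=O_p(\lambda)$. By (C1), Bernstein's inequality and a net in $\Theta$, we have $|\eta-\eta_\vartheta|^2\ge cn\|\eta-\eta_\vartheta\|_2^2-C\log n$ for all $\vartheta$, with probability tending to one uniformly in $\eta$. On the alternative, $n\|\eta-\eta_\vartheta\|_2^2\ge C_1^2\lambda$ and $J(\eta-\eta_\vartheta)\le2L\lambda$. Thus $\Delta_n\ge(cC_1^2-C)\lambda$, and Theorem~\ref{t:power} applies.

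(b) Fix a smooth $\psi\ne0$ with support in $(0,1)$. By (C4), the supremum norm of $\eta_\vartheta-\eta_{\vartheta_0}$ is at most a constant times its $L^2$ norm. So if $\delta$ is supported on a set of measure $o(1)$, the cosine of the angle between $\delta$ and $\eta_\vartheta-\eta_{\vartheta_0}$ is $o(1)$ uniformly in $\vartheta$. For large $n$, therefore,
\begin{equation}\label{eq:dist}
\inf_\vartheta\|\eta_{\vartheta_0}+\delta-\eta_\vartheta\|_2\ge\|\delta\|_2/2 .
\end{equation}
Let $q=\lfloor n^{1/(4s)}\rfloor$, and divide $[0,1]$ into $q$ groups of $q$ equal cells. Choose one cell uniformly and independently in each group. Let $\delta$ equal $aqn^{-1/2}\psi$, rescaled to the cell, on each chosen cell, and zero elsewhere. Then $\TV_s(\delta)\le Caq^{2s}n^{-1/2}\le Ca$ and $\|\delta\|_2^2=a^2\|\psi\|_2^2\,q/n$. For small $a$ and large $n$, \eqref{eq:dist} shows that $\eta_{\vartheta_0}+\delta\in\mathcal F_s(ca\rho_n)$.

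Let $Z_\delta$ be the likelihood ratio of the sample with respect to $\eta_{\vartheta_0}$. For two draws $\delta,\delta'$, the product of the one-observation ratios has null conditional mean one, unless $X$ lies in a cell chosen by both. There its conditional mean is at most $1+C\delta(X)^2$, by (C2). Hence $\E Z_\delta Z_{\delta'}\le e^{Ca^2B}$, where the number $B$ of common cells is binomial$(q,1/q)$. The average of $Z_\delta$ over $\delta$ thus has second moment at most $\exp(e^{Ca^2}-1)$. For small $a$, the mixture is within $\beta$ of the null law in total variation.

(c) Take $\eta_n=\eta_{\vartheta_0}+\delta$ with $\delta(x)=aw^{s-1}\psi(x/w)$, where $a$ is a small constant and $w$ is determined by $\|\delta\|_2=2\rho_n'$. Then $\eta_n\in\mathcal F_s(\rho_n')$ for large $n$ by \eqref{eq:dist}, and $nw^{2s-1/2}\to0$. Couple the samples so that they share the covariates and share $U_i$ whenever $X_i>w$. It suffices to show that, under either law, the terms of \eqref{eq:W} with $\min(X_i,X_j)\le w$ sum to $o_p(1)$.

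Split each score into a conditionally centred part, which has bounded variance, and its conditional mean, which is at most $Cw^{s-1}\mathbf 1\{X_i\le w\}$ in absolute value. The products of two centred parts contribute a second moment of at most $C(n^2h)^{-1}n^2wh=Cw$. The mixed products contribute a second moment of at most
\[
\frac{Cw^{2s-2}}{nh}\big\{n^2wh\min(w,h)+nwh\big\}\le C(nw^{2s}+w).
\]
The products of two means contribute an absolute first moment of at most
\[
Cnh^{-1/2}w^{2s-1}\min(w,h)\le Cnw^{2s-1/2}.
\]
All three bounds tend to zero. \hfill$\Box$

\subsection*{Additional Technical Details}

\noindent{\bf Proof of Lemma \ref{l:expand}.}
Condition on the covariates. Write $\eta_i=\eta(X_i)$, $M_i=M(U_i)$ and $\epsilon_i=\ell_1(\eta_i,U_i)$. We use the following theorem of \citet{Sak}. Suppose that the $\epsilon_i$ are independent, with mean zero, variance one and $\kappa\E(|\epsilon_i|^3e^{\kappa|\epsilon_i|})\le1$. Then on an enlarged probability space there are independent standard normal $\xi_i$ with
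\[
\E\exp\Big\{c\kappa\max_{j\le n}\Big|\sum_{i\le j}(\epsilon_i-\xi_i)\Big|\Big\}\le1+\kappa n,
\]
where $c$ is an absolute constant. By (C2) and (C3) this applies with a fixed $\kappa>0$. Summation by parts gives, with probability tending to one,
\begin{equation}\label{eq:kmt}
|\ip{\epsilon-\xi}g|\le C\|g\|_V\log n\qquad\text{for all }g .
\end{equation}

Define $\omega_i$ by
\begin{equation}\label{eq:split}
\ell(\eta_i+a,U_i)-\ell(\eta_i,U_i)=a\epsilon_i-\mathcal K(\eta_i,a)+\omega_i(a).
\end{equation}
Then $\omega_i(0)=0$ and $\omega_i'(a)=a\zeta_i(a)$, where $\zeta_i(a)$ is $\int_0^1\ell_2(\eta_i+ya,U_i)\,dy$ minus its mean. Extend $\zeta_i$ by constancy beyond the ends of its domain, and extend $\omega_i$ accordingly. The function $\zeta_i$ is centred, and both its absolute value and its Lipschitz constant are at most $M_i+C$.

Call a set of consecutive indices a run. By Bernstein's inequality and a union bound over all runs and a $1/n$-grid of values of $a$, with probability tending to one,
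\[
\Big|\sum_{i\in B}\zeta_i(a)\Big|\le C\big(\sqrt{\#B\,\log n}+\log n\big)\qquad\text{for all runs }B\text{ and all }a .
\]
The same bound holds for the sums of $\epsilon_i$ and of $\xi_i$. Given $g$, let $D(a)=\{i:g_i>a\}$ for $a>0$ and $D(a)=\{i:g_i<a\}$ for $a<0$. Suppose that $D(a)$ has $m(a)$ elements and consists of $N(a)$ maximal runs. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:runs}
\Big|\sum_{i\in D(a)}\zeta_i(a)\Big|+\Big|\sum_{i\in D(a)}\epsilon_i\Big|+\Big|\sum_{i\in D(a)}\xi_i\Big|\le C\Big\{\sqrt{m(a)N(a)\log n}+N(a)\log n\Big\}.
\end{equation}
Each maximal run starts at $i=1$ or at a crossing of the level $a$, so $\int N(a)\,da\le\|g\|_V$. Also $\int a^2m(a)\,da=\frac13\sum_i|g_i|^3$. For feasible $g$, only levels with $|a|\le|T|$ occur, where $|T|$ is the length of $T$. Hence, for any fixed $\tau>0$, the inequality between arithmetic and geometric means yields
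\[
\Big|\sum_i\omega_i(g_i)\Big|\le\int|a|\,\Big|\sum_{i\in D(a)}\zeta_i(a)\Big|\,da\le\tau\sum_i|g_i|^3+C_\tau\|g\|_V\log n .
\]
Take $\tau=c_0/|T|$, so that the first term is at most $c_0|g|^2$. Summing \eqref{eq:split} and using \eqref{eq:KL} and \eqref{eq:kmt} gives both assertions. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l:size}.}
Let $\phi$ interpolate $g$. For a half-open interval $Q$ of length $|Q|$, let $\nu_Q$ be the variation of $\phi^{(s-1)}$ on $Q$. Let $n_Q$ be the number of covariates in $Q$, and $g_Q$ the corresponding subvector. By Taylor's formula there is a polynomial $P$ of degree less than $s$ such that
\begin{equation}\label{eq:taylor}
\text{the supremum norm and the variation of }\phi-P\text{ on }Q\text{ are at most }|Q|^{s-1}\nu_Q .
\end{equation}

\emph{Interpolation inequalities.} Divide $[0,1]$ into $j\le2n^{2/3}$ equal cells, and each cell into $2s$ equal pieces. With probability tending to one, every piece contains between $cn/j$ and $Cn/j$ covariates. In $s$ alternate pieces of a cell $Q$, pick the covariate at which $|P|$ is smallest. Lagrange interpolation at these points gives $\sup_Q|P|\le C(j/n)^{1/2}|P_Q|$. The variation of $P$ on $Q$ is at most $C\sup_Q|P|$. By \eqref{eq:taylor}, the supremum norm and the variation of $\phi$ on $Q$ are then at most $C\{(j/n)^{1/2}|g_Q|+j^{1-s}\nu_Q\}$. Taking the maximum and the sum over cells,
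\begin{equation}\label{eq:interp}
\|g\|_\infty\le C\Big\{\sqrt{\frac jn}\,|g|+\frac{\TV_s(g)}{j^{s-1}}\Big\},\qquad\|g\|_V\le C\Big\{\frac j{\sqrt n}\,|g|+\frac{\TV_s(g)}{j^{s-1}}\Big\}.
\end{equation}
If $g$ is a polynomial of degree less than $s$ on each cell, these bounds hold without the terms in $\TV_s$.

(i) The space has dimension at most $sk$, so $R_n\le1+2sk$. Apply \eqref{eq:interp} with $j=k$.

(ii) Let $\Pi_Q$ be the orthogonal projection of $\RR^{n_Q}$ on the polynomials of degree less than $s$. Let $W_Q$ be $|Q|^{s-1}$ times the largest absolute partial sum of $\xi_Q-\Pi_Q\xi_Q$. This residual vector is orthogonal to polynomials, and in particular sums to zero. Summation by parts and \eqref{eq:taylor} give
\[
\ip{\xi_Q}{g_Q}\le\ip{\Pi_Q\xi_Q}{g_Q}+W_Q\,\nu_Q .
\]
Start with $\lceil k\rceil$ equal cells, and keep halving every cell for which $2W_Q>\lambda$. The process stops, because $W_Q=0$ when $n_Q\le1$. Summing over the final cells and maximizing over $g$,
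\[
F(2\xi)\le k+2\sum_{Q\text{ final}}|\Pi_Q\xi_Q|^2 .
\]
Initial cells contribute at most $s\lceil k\rceil$ to the expectation of the sum. Every other final cell $Q'$ is half of a cell $Q$ with $2W_Q>\lambda$. Partial sums of $\Pi_Q\xi_Q$ are bounded by $n_Q^{1/2}|\Pi_Q\xi_Q|$, so Doob's inequality gives $\E W_Q^8\le C(n_Q|Q|^{2s-2})^4$, given the covariates. By the Cauchy--Schwarz and Markov inequalities,
\[
\E\big[|\Pi_{Q'}\xi_{Q'}|^2\,\mathbf 1\{2W_Q>\lambda\}\big]\le C\,n_Q(n_Q-1)|Q|^{4s-4}\lambda^{-4}.
\]
By (C1) and \eqref{eq:k}, the mean of this bound over the covariates is at most $C(k|Q|)^{4s-2}$. This is at most $C4^{-l}$ for each of the $2^l\lceil k\rceil$ possible cells of generation $l$. Summing over $l$ gives $\E R_n\le Ck$.

On $\mathcal G_n$ we now have $|g|=O_p(k^{1/2})$ and $\TV_s(g)\le(R_n+k)/\lambda=O_p(k^{s+1/2}n^{-1/2})$. The bound on $V_n$ follows from \eqref{eq:interp} with $j=\lceil k\rceil$. For $s\ge2$, the bound on $b_n$ follows with $j=\lceil k^{4/3}\rceil$.

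(iii) Take $j=\lfloor ak\rfloor$ equal cells, with $a$ a small constant. Rescale a fixed smooth bump to each cell, and normalize the resulting vectors to obtain orthonormal $e_1,\dots,e_j$. With probability tending to one, $J(e_l)\le C\lambda j^{s-1}(j/n)^{1/2}\le Ca^{s-1/2}\le1/2$ for all $l$. Since $\xi-\hat g(\xi)$ is a subgradient of the seminorm $J$, we have $|\ip{\xi-\hat g(\xi)}{e_l}|\le1/2$. With $Z_l=\ip\xi{e_l}$, integration by parts gives
\[
\E\{F(\xi)(Z_l^2-1)\}=\E\{Z_l\ip{\hat g(\xi)}{e_l}\}\ge1/2 .
\]
The variables $(Z_l^2-1)/\sqrt2$ are centred and orthonormal. Bessel's inequality gives $\sigma_n^2\ge j/8$. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l:sup}.}
Let $b=C_2\lambda^{-1}\log n$ with $C_2$ large. Suppose that a feasible $g$ has $\max_ig_i>b$, and let $g'=\min(g,b)$, which is also feasible. We show that $g'$ has a strictly larger objective, on an event of probability tending to one that does not depend on $g$. The notation is that of the proof of Lemma~\ref{l:expand}.

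For \eqref{eq:Lambda}, put $d=\tilde\eta-\eta$, so that $\|d\|_\infty=O_p(n^{-1/2})=o_p(b)$. For feasible $a\ge b$,
\[
\mathcal K(\eta_i,d_i+a)-\mathcal K(\eta_i,d_i+b)\ge cb(a-b).
\]
This follows from the first part of \eqref{eq:KL} when $a$ is below a small constant, and from the second part and $b\to0$ otherwise. Next, $|\omega_i'(d_i+a)-\omega_i'(a)|\le C(1+M_i)\|d\|_\infty$. By the Cauchy--Schwarz inequality, these errors sum over $D(a)$ to at most $O_p(1)\,m(a)^{1/2}$, uniformly in $g$ and $a$. Finally, $\TV_1(g)-\TV_1(g')=\int_b^\infty N'(a)\,da$, where $N'(a)$ is the number of crossings of the level $a$. By \eqref{eq:split} and \eqref{eq:runs}, the objective at $g$ minus that at $g'$ is at most
\[
\int_b^\infty\Big\{-cb\,m(a)+C\sqrt{m(a)N(a)\log n}+CN(a)\log n-\lambda N'(a)\Big\}\,da,
\]
where $c$ and $C$ do not depend on $C_2$.

If $0<m(a)<n$, then $N'(a)\ge N(a)$. For large $n$ we have $C\log n\le\lambda/2$, and $cbm+\lambda N/2\ge(2cC_2\,mN\log n)^{1/2}$. So the integrand is negative when $C_2$ is large. If $m(a)=n$, then $N(a)=1$, and the integrand is negative because $bn\ge C_2n^{1/2}\log n$. Hence $g$ is not a maximizer. Negative values are treated in the same way.

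For $\hat g(\xi-d)$, the $i$th term of the unpenalized objective has derivative $\xi_i-d_i-a$, and $\sum_{i\in D(a)}|d_i|\le|d|\,m(a)^{1/2}$. The same integral bound applies. \hfill$\Box$

\medskip\noindent{\bf Proof of the Remark.}
Let $\dot\epsilon_i$ be the gradient of $\ell_1\{\eta_i,U_i(\gamma)\}$ at $\gamma_0$. By (C6), uniformly in $i$ and in feasible $a$,
\begin{equation}\label{eq:margins}
\ell_1\{\tilde\eta_i+a,U_i(\hat\gamma)\}-\ell_1(\tilde\eta_i+a,U_i)=\ip{\hat\gamma-\gamma_0}{\dot\epsilon_i}+O_p(n^{-1/2})M_i'(|a|+n^{-1/2}).
\end{equation}
Put $d_i'=\ip{\hat\gamma-\gamma_0}{\E(\dot\epsilon_i\mid X_i)}$. Then $|d'|=O_p(1)$, and $d'$ lies in a subspace of bounded dimension determined by the covariates. By Kolmogorov's inequality, the largest absolute partial sum of $\dot\epsilon_i-\E(\dot\epsilon_i\mid X_i)$ is $O_p(n^{1/2})$. Integrating \eqref{eq:margins} and summing by parts, we see that the objective in \eqref{eq:Lambda} changes by
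\[
\ip{d'}g+O_p(1)\|g\|_V+O_p(n^{-1/2})\sum_iM_i'g_i^2 .
\]
Since $\max_iM_i'=o_p(n^{1/2})$, the last term is $o_p(1)|g|^2$, so Step 1 of the proof of Theorem~\ref{t:wilks} holds with different constants. The last term is also $O_p(1)\|g\|_\infty|g|$, which is $o_p(\sigma_n)$ at the two maximizers. Step 2 therefore gives $\Lambda_n=F(\xi-d+d')+o_p(\sigma_n)$. Step 3 applies to the enlarged subspace because $J$ is even.

In Lemma~\ref{l:sup}, the left side of \eqref{eq:margins} is $O_p(n^{-1/2})M_i'$. It sums over $D(a)$ to at most $O_p(1)\,m(a)^{1/2}$, and is absorbed as before. \hfill$\Box$

\end{document}
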